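# From Relative Entropy to Sparsity: Gaussian Process Classification with a Fitted Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayesian bound for Gaussian process classification requires a kernel chosen before the data are seen. We ask what its value still certifies once the weights of $p$ base kernels have been fitted on the training sample. The answer is sparsity. Any posterior at relative entropy $D$ from the fitted prior can be replaced by a random expansion with the same mean, no larger covariance and at most $2D$ terms on average. The constant 2 is optimal.

This determines what can be learned from $n$ examples when $p$ is large. If the posterior predicts all labels with a margin of one standard deviation, the best worst-case error of any Gibbs classifier is of exact order $\sqrt{D\log p/n}$, however the hyperparameters are selected or averaged. No posterior mean does better. In contrast, a vote over our sparse expansions has error $O(D\log n\log p/n)$. We also show that $2D/\log 2$ active points reproduce any posterior mean to within one predictive standard deviation at every input, again with the optimal constant.

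**Keywords:** Gaussian Processes, PAC-Bayesian Bounds, Sparsity, Kernel Learning, Voting, Minimax Rates.

## 1. Introduction

Seeger (2002) bounds the generalisation error of Gaussian process (GP) classifiers in terms of the relative entropy between posterior and prior. His experiments treat relative entropy and sparsity as competing measures of complexity, and the former gives much smaller bounds. They also set data aside for choosing the kernel. In his closing discussion, he observes that methods which fit many prior variances on the training set, such as the relevance vector machine (RVM) of Tipping (2001), fall outside the theory. He considers a hierarchical Gibbs classifier as a remedy and finds it too costly.

Suppose we fit the kernel anyway, evaluate the bound and obtain a small number $B$. Does this number still tell us anything? We show that it does, because the two measures of complexity are linked: a small relative entropy forces a sparse representation, and sparsity makes no reference to the prior. Up to logarithmic factors, $B$ then certifies an error of $\sqrt B$ for a suitable Gibbs classifier and an error of $B$ for a suitable voting classifier. No Gibbs classifier can avoid the square root, hierarchical ones included.

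The rest of this section fixes the setting. Section 2 constructs the sparse representation and states the resulting bounds. Section 3 treats sums of arbitrary kernels, the RVM and greedy active sets. Section 4 contains lower bounds and comparisons with earlier work, and Section 5 is a discussion.

### 1.1 The Setting. Three Classifiers

A sample $S=\{(x_i,t_i)\}$ of size $n\ge2$ is drawn i.i.d. from an unknown distribution on $\mathcal X\times\{-1,+1\}$. A function $y$ *errs* on $(x,t)$ if $t\,y(x)\le0$.

A posterior $Q$ is a distribution over functions, with predictive mean $\mu(x)$ and variance $\sigma^2(x)$. It defines three rules:

- the *Gibbs classifier* uses a draw $y\sim Q$;
- the *Bayes classifier* uses $\mu$;
- the *voting classifier* uses $\mathrm E_Q[\operatorname{sgn}y(x)]$.

Their generalisation errors are $e_{\rm Gibbs}(Q)$, $e_{\rm Bayes}(Q)$ and $e_{\rm Vote}(Q)$. For Gaussian $Q$, the last two rules coincide.

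We write $\mathrm{emp}(Q)$ for the empirical Gibbs error, and
$$\mathrm{emp}_\gamma(Q)=\frac1n\#\{i:\ t_i\mu(x_i)\le\gamma\sigma(x_i)\}$$
for the fraction of training labels not predicted with a margin of $\gamma$ standard deviations. If $Q$ is Gaussian, then $\mathrm{emp}_\gamma(Q)\le\mathrm{emp}(Q)/\Phi(-\gamma)$, where $\Phi$ is the standard normal c.d.f.

### 1.2 Priors with Free Variances

Fix base kernels $K_1,\dots,K_p$. For $\theta\in[0,\infty)^p$, let $P_\theta$ be the zero-mean GP with kernel $K_\theta=\sum_a\theta_aK_a$. We assume no bound on the kernels or on $\theta$.

Until Section 3 we take $K_a(x,x')=\phi_a(x)\phi_a(x')$ for a fixed *dictionary* $\phi_1,\dots,\phi_p$. Then $y=\sum_aw_a\phi_a$, and we regard $P_\theta=N(0,\operatorname{diag}\theta)$ and $Q$ as distributions over $w\in\mathbb R^p$. The general case will be reduced to this one.

### 1.3 The PAC-Bayesian Theorem

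Let $B=B(Q,P)$ be the solution $B\ge\mathrm{emp}(Q)$ of
$$\mathrm D_{\rm Ber}[\mathrm{emp}(Q)\,\|\,B]=\frac1n\Big(\mathrm D[Q\,\|\,P]+\log\frac{n+1}\delta\Big),\tag{1}$$
where $\mathrm D$ is the relative entropy and $\mathrm D_{\rm Ber}$ its Bernoulli case.

**Theorem 1 (McAllester, 1999; Seeger, 2002)** *If $P$ does not depend on $S$, then with probability at least $1-\delta$ we have $e_{\rm Gibbs}(Q)\le B(Q,P)$ for all $Q$.*

#### 1.3.1 Failure for a Fitted Kernel

Let $x$ be uniform on $\{1,\dots,p\}$, where $p\ge2n$, and let all labels be $+1$. Take $\phi_a(x)=1-2p\,\mathrm I_{\{x=a\}}$. Let $E$ be the set of inputs missing from $S$, and put $\theta_a=1/|E|$ on $E$ and $\theta_a=0$ elsewhere.

On every training input, $y$ equals $\zeta=\sum_{a\in E}w_a\sim N(0,1)$. The noise-free marginal likelihood is therefore $1/2$, the largest value possible for a zero-mean prior.

Obtain $Q$ by changing the law of $\zeta$ to $N(1,1/(2\log n))$ and keeping the prior conditional law of $w$ given $\zeta$. Then $\mathrm{emp}(Q)\le1/n$ and $\mathrm D[Q\|P_\theta]=O(\log\log n)$, so $B=O(\log(n/\delta)/n)$. However, $\mu(a)=1-2p/|E|<0$ for every $a\in E$. Hence $e_{\rm Bayes}(Q)\ge1-n/p$, and the Gibbs error is at least half of this.

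Thus $B$ need not certify the fitted classifier at all. Note, though, that these mistakes are made with little confidence: $|\mu|/\sigma\le(|E|-1)^{-1/2}$ on $E$. Theorem 3(c) shows that any such failure must be of this kind.

## 2. The Relative Entropy as a Measure of Sparsity

We first bound the relative entropy from below by an expression free of $\theta$. We then give a sampler whose number of non-zero weights is controlled by the same expression.

### 2.1 Eliminating the Prior

A distribution $Q$ on $\mathbb R^k$ with finite relative entropy from $N(0,I)$ has a mean $m$ and a positive definite covariance $\Sigma$. Since the Gaussian maximises entropy for given second moments,
$$2\,\mathrm D[Q\,\|\,N(0,I)]\ge\|m\|^2+\operatorname{tr}\Sigma-k-\log|\Sigma|.\tag{2}$$

Now suppose $\mathrm D[Q\|P_\theta]\le D<\infty$. Coordinates with $\theta_a=0$ vanish under $Q$, and we delete them. Factorise the covariance of $Q$ as $\Sigma=L\operatorname{diag}(v)L^T$, with $L$ unit lower triangular, and let
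$$s_a=\mathrm E_Q[w_a^2]=m_a^2+\sum_{b<a}L_{ab}^2v_b+v_a.$$
Rescaling the coordinates in (2) and using $z-1\ge\log z$ gives
$$2D\ge\sum_a\Big(\frac{s_a}{\theta_a}-1+\log\frac{\theta_a}{v_a}\Big)\ge\sum_a\log\frac{s_a}{v_a}.\tag{3}$$

### 2.2 A Sparse Sampler

A Gaussian vector can be drawn one coordinate at a time. We do the same, but replace each conditional law by a two-point law with an atom at zero. Fix $\lambda\ge1$. For $a=1,2,\dots$ in turn, compute
$$u_a=m_a+\sum_{b<a}L_{ab}\eta_b,\qquad \pi_a=\frac{\lambda u_a^2}{\lambda u_a^2+v_a}.$$
Set $\tilde w_a=u_a/\pi_a$ with probability $\pi_a$, and $\tilde w_a=0$ otherwise. Then record $\eta_a=\tilde w_a-u_a$. Let $\tilde Q_\lambda$ be the law of $\tilde w$.

Given the past, $\eta_a$ has mean zero. Its variance is $u_a^2(1/\pi_a-1)=v_a/\lambda$ if $u_a\ne0$, and zero otherwise. The $\eta_a$ are therefore uncorrelated. As $\tilde w=m+L\eta$, we obtain
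$$\mathrm E[\tilde w]=m,\qquad\operatorname{Cov}[\tilde w]\preceq\Sigma/\lambda.\tag{4}$$
For the same reason, $\mathrm E[u_a^2]\le s_a-v_a$. Since $\pi_a$ is concave and increasing in $u_a^2$,
$$\Pr\{\tilde w_a\ne0\}\le\frac{\lambda(s_a-v_a)}{\lambda(s_a-v_a)+v_a}\le\lambda\Big(1-\frac{v_a}{s_a}\Big)\le\lambda\log\frac{s_a}{v_a}.\tag{5}$$

Both ingredients of the sampler have precedents. For diagonal $\Sigma$, it is the moment matching between Bernoulli and Gaussian dropout (Wang and Manning, 2013; Molchanov et al., 2017), a form of Maurey's sampling argument (Pisier, 1981). Letting the remaining weights compensate for a deleted one is the idea of second-order pruning (Hassibi and Stork, 1993; Frantar and Alistarh, 2023). The point here is that their combination is paid for, term by term, by (3).

### 2.3 Main Result

**Theorem 2 (From relative entropy to sparsity)** *Let $Q$ have mean $m$ and covariance $\Sigma$, and let $\mathrm D[Q\|P_\theta]\le D$ for some $\theta$. For every $\lambda\ge1$, a draw $\tilde w\sim\tilde Q_\lambda$ satisfies*
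$$\mathrm E[\tilde w]=m,\qquad\operatorname{Cov}[\tilde w]\preceq\Sigma/\lambda,\qquad\mathrm E\|\tilde w\|_0\le2\lambda D,$$
*where $\|\cdot\|_0$ counts non-zero entries. For no $D>0$ and $\lambda\ge1$ can any construction improve the constant 2 uniformly in $p$.*

**Proof** The three properties follow from (3), (4) and (5). For optimality, take $P_\theta=N(0,I)$ and $Q=N(\beta\mathbf 1,I)$ with $\beta^2=2D/p$. By Cauchy–Schwarz, a variable with mean $\beta$ and variance at most $1/\lambda$ is non-zero with probability at least $\lambda\beta^2/(1+\lambda\beta^2)$. Summing over coordinates gives $2\lambda D/(1+2\lambda D/p)$, which tends to $2\lambda D$ as $p\to\infty$. ∎

Sparse expansions can be counted without reference to $\theta$, which leads to bounds that survive fitting. Let $M=\lceil\log_2n\rceil$ and
$$U(q,\varepsilon)=q+2\sqrt{q\varepsilon}+4\varepsilon,\qquad\varepsilon(k)=\frac1n\Big(k\log(6np)+\log\frac{16n}\delta\Big).$$

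**Theorem 3 (Bounds for a fitted kernel)** *For any data distribution, with probability at least $1-\delta$ the following hold simultaneously for all $\theta$, $Q$ and $D\ge\mathrm D[Q\|P_\theta]$, all $\gamma\in(0,1]$ and all $\lambda\ge1$. Write*
$$V=U\big(\mathrm{emp}_\gamma(Q)+1/n,\ \varepsilon(30MD/\gamma^2)\big).$$

*(a) The sparse Gibbs classifier satisfies*
$$e_{\rm Gibbs}(\tilde Q_\lambda)\le U\Big(\mathrm{emp}_\gamma(Q)+\frac1{1+\lambda\gamma^2},\ \varepsilon(2\lambda D)\Big).$$

*(b) The sparse voting classifier satisfies $e_{\rm Vote}(\tilde Q_{15/\gamma^2})\le2V$.*

*(c) The fitted posterior itself is rarely confident and wrong:*
$$\Pr\nolimits_{(x,t)}\{t\mu(x)\le-\gamma\sigma(x)\}\le V+1/n.$$

The proof is in Appendix A.1. To interpret the theorem, let $Q$ be Gaussian and let $B=B(Q,P_\theta)\le1/2$ be computed with the fitted kernel. Then $\mathrm{emp}_1(Q)\le7B$, and the right side of (1) is at most $-\log(1-B)\le2B$. Taking $\gamma=1$ and $\lambda=\max\{1,(B\log(np))^{-1/2}\}$ gives
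$$e_{\rm Gibbs}(\tilde Q_\lambda)=O\big(\sqrt{B\log(np)}\big),\qquad e_{\rm Vote}(\tilde Q_{15})=O\big(B\log n\log(np)\big).\tag{6}$$
The constants are absolute.

## 3. Applications to Concrete Methods

### 3.1 Sums of Arbitrary Kernels and the RVM

Base kernels such as the RBF kernel have infinite rank, and the RVM centres its dictionary on the training inputs. Both cases reduce to Theorem 3.

**Corollary 4**

*(i) For arbitrary base kernels, Theorem 3(c) holds with $p$ replaced by $pn^2$ and $\delta$ by $\delta/4$ in $\varepsilon(\cdot)$, and with $2/n$ added to the bound. For the RVM, all three parts hold with the same changes, except that $p$ is replaced by $n^2$.*

*(ii) For arbitrary base kernels, form a dictionary from $R=\lceil18n+36\log(2p/\delta)\rceil$ independent sample paths of each base GP, drawn independently of $S$. With probability at least $1-\delta$, every $Q$ with $\mathrm D[Q\|P_\theta]\le D$ has a counterpart $Q'$ over this dictionary such that $\mathrm D[Q'\|P_{\theta'}]\le4D$ for some $\theta'$, and $\mathrm{emp}_\gamma(Q')\le\mathrm{emp}_\gamma(Q)$ for all $\gamma>0$. Theorem 3 then applies to $Q'$ with $pR$ in place of $p$.*

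The proof is in Appendix A.2.

### 3.2 Sparse Greedy Expansions

The sparse method studied by Seeger (2002) expands the mean in kernel functions centred on an active set, whose size is fixed at $n/10$. The relative entropy also determines how large such a set needs to be.

Let $P$ be a zero-mean GP with any kernel $K$, fitted or not. For a finite set $I$ of inputs, let $\mu_I(x)=K(x,I)K(I,I)^{-1}\mu(I)$ be the kernel interpolant of $\mu$, with $\mu_\emptyset=0$. Fix $\gamma>0$ and a candidate set $T\subseteq\mathcal X$. Starting from $I=\emptyset$, add to $I$ any $x\in T$ with $|\mu(x)-\mu_I(x)|>\gamma\sigma(x)$, for as long as one exists.

**Theorem 5 (Size of the active set)** *If $\mathrm D[Q\|P]\le D$, the procedure halts with*
$$|I|\le\frac{2D}{\log(1+\gamma^2)}\qquad\text{and}\qquad|\mu-\mu_I|\le\gamma\sigma\ \text{ on }T.$$
*The constant is optimal for every $\gamma$, even among arbitrary kernel expansions.*

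**Proof** Suppose $x_1,\dots,x_k$ have been selected, and let $I_j=\{x_1,\dots,x_j\}$. Each $y(x_j)$ has positive prior variance given $y(I_{j-1})$. Otherwise it would equal its interpolant almost surely under $P$, hence under $Q$, and $x_j$ would not have been selected.

We may therefore write $K(I_k,I_k)=CC^T$ with $C$ lower triangular and invertible. Under $P$, the vector $\xi=C^{-1}y(I_k)$ is standard normal. Under $Q$, it has some covariance $\Sigma$ and has means
$$m_j=\big(\mu(x_j)-\mu_{I_{j-1}}(x_j)\big)/C_{jj}.$$

Let $v_j$ be the least $Q$-variance of $\xi_j$ plus a linear combination of $\xi_1,\dots,\xi_{j-1}$. Then $|\Sigma|=\prod_jv_j$ and $v_j\le\Sigma_{jj}$. Since $y(x_j)/C_{jj}$ is one such combination, $v_j\le\sigma^2(x_j)/C_{jj}^2\le m_j^2/\gamma^2$. Marginalisation does not increase relative entropy, so (2) gives
$$2D\ge\sum_{j=1}^k\big((1+\gamma^2)v_j-1-\log v_j\big)\ge k\log(1+\gamma^2).$$

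For optimality, let $K$ be the identity kernel on $k$ points and let $g>\gamma$. Under $Q$, take independent values with law $N(g\sqrt v,v)$, where $v=1/(1+g^2)$. Then $2D=k\log(1+g^2)$. An expansion which omits a point is off by $g\sigma$ there, so all $k$ points are needed. Let $g\downarrow\gamma$. ∎

For Gaussian $Q$ and $T=\mathcal X$, an error of $\mu_I$ implies $t\mu\le\gamma\sigma$. The sparse deterministic rule $\mu_I$ therefore has error at most $e_{\rm Gibbs}(Q)/\Phi(-\gamma)$.

The count is of realistic size. Inverting (1) at the average values in Seeger's Table 1, experiment 4, gives $D\approx150$ for a Laplace posterior with 5000 kernel terms. About 440 terms thus reproduce its mean everywhere to within one standard deviation. On the same task, his sparse classifier uses 500 terms and the support vector machine about 370.

The procedure is a greedy kernel interpolation (Schaback and Wendland, 2000), and the determinant argument resembles information gain estimates (Srinivas et al., 2010). Unlike the inducing point bounds of Burt et al. (2020) for regression, Theorem 5 assumes nothing about the likelihood, the input distribution or the kernel spectrum.

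## 4. Lower Bounds and Comparisons

### 4.1 Gibbs and Bayes Classifiers Cannot Avoid the Square Root

Take $\mathcal X=\mathbb R^p$ with the coordinate functions as dictionary. Let $\mathcal C_D$ be the set of data distributions for which some $\theta$ and some Gaussian $Q$ satisfy $\mathrm D[Q\|P_\theta]\le D$ and $t\mu(x)>\sigma(x)$ almost surely.

A *Gibbs learner* is any map from samples to distributions over $w$. This includes marginal likelihood maximisation and every hierarchical prior over $\theta$. It also includes every Bayes classifier, regarded as a point mass at the posterior mean.

**Theorem 6 (Minimax rate)** *Let $p\ge(256n)^2$, and let $D\ge1$ be an integer with $D\log_2p\le n$. Every Gibbs learner has expected error at least*
$$2^{-13}\sqrt{\frac{D\log p}n}$$
*on some distribution in $\mathcal C_D$. Throughout $\mathcal C_D$, the sparse Gibbs classifier attains $O(\sqrt{D\log p/n})$ and the sparse voting classifier attains $O(D\log n\log p/n)$.*

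**Proof** For the upper bounds, select any $\theta$ and $Q$ with $\mathrm D[Q\|P_\theta]\le D$ and $\mathrm{emp}_1(Q)=0$. Apply Theorem 3 with $\gamma=1$, $\delta=1/n$ and $\lambda=\sqrt{n/(D\log p)}$.

The lower bound mixes two kinds of inputs. The first punishes weight vectors concentrated on few coordinates. The second punishes those spread over many, because the sample cannot show which coordinates are safe.

*Construction.* Let $b=\lfloor\frac12\log_2p\rfloor$, so that $2^b\ge128n$ and $b\ge\frac12\log p$. Choose $q=4^\ell$ with
$$\frac{16n}{Db}\le q<\frac{64n}{Db}.$$
We use $D$ disjoint blocks of coordinates, each indexed by $(a,c)\in\{1,\dots,q\}\times\{0,1\}^b$. They fit because $Dq2^b\le4^b\le p$. Each block has its own hidden strings $\omega_1,\dots,\omega_q\in\{0,1\}^b$, and all hidden bits are independent and uniform.

All labels are $+1$. (Replacing $(x,t)$ by $(-x,-t)$ at random balances the classes and changes nothing below.) To draw $x$, choose a block uniformly and set all coordinates outside it to zero. Inside the block, use one of the following two rules with equal probability.

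- *Noise point.* Choose $j\in\{1,\dots,\ell\}$ with probability proportional to $2^j$, which is at least $2^{j-1}/\sqrt q$. Choose a uniform subset $T\subseteq\{1,\dots,q\}$ of size $q4^{-j}$. Let $\xi_a=\pm2^{j-1}$ with independent fair signs on $T$, and $\xi_a=0$ elsewhere. Set $x_{a,c}=1+\xi_a$.
- *Probe.* Choose $(a,i)$ uniformly from $\{1,\dots,q\}\times\{1,\dots,b\}$. Set $x_{a,c}=1-8q$ for all $c$ with $c_i\ne\omega_{a,i}$, and set all other coordinates of the block to 1.

*Membership in $\mathcal C_D$.* Let $\theta$ be 1 on the coordinates $(a,\omega_a)$ of each block and 0 elsewhere. Let $Q$ be $P_\theta$ shifted by $\sqrt{2/q}$ on these coordinates, so that $\mathrm D[Q\|P_\theta]=D$.

On these coordinates of its block, every input has the form $\mathbf 1+\xi$ with $\|\xi\|\le\|\mathbf 1\|/2$, where $\xi=0$ for probes. Its angle with $\mathbf 1$ is at most $30^\circ$. Hence $\mu/\sigma\ge\sqrt2\cos30^\circ>1$.

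*A dichotomy.* Fix $w$ and a block. Put $W_a=\sum_cw_{a,c}$ and $W=\sum_aW_a$. At a noise point, $w^Tx=W+\sum_aW_a\xi_a$. If $W\le0$, then by symmetry $w$ errs on at least half of the noise points. Otherwise rescale so that $W=1$, and call $a$ *heavy* if $|W_a|\ge2/\sqrt q$.

Suppose first that $\sum_{a\text{ heavy}}|W_a|\ge1/2$. Let $N_j=\#\{a:2^{j-1}|W_a|\ge1\}$. For heavy $a$, the least $j\ge1$ at which $a$ is counted satisfies $j\le\ell$ and $2^{-j}\ge\min\{1/2,|W_a|/4\}$. Therefore $\sum_jN_j2^{-j}\ge1/8$.

At level $j$, the set $T$ contains an index counted by $N_j$ with probability at least
$$1-(1-4^{-j})^{N_j}\ge\tfrac12\min\{1,N_j4^{-j}\}.$$
Given such a $T$, with probability at least $1/4$ this index contributes at most $-1$ to $\sum_aW_a\xi_a$ while the others together contribute at most 0. The error on noise points is thus at least
$$\sum_{j=1}^\ell\frac{2^{j-1}}{\sqrt q}\cdot\frac18\min\{1,N_j4^{-j}\}=\frac1{16\sqrt q}\sum_{j=1}^\ell\min\{2^j,N_j2^{-j}\}\ge\frac1{128\sqrt q}.\tag{7}$$

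In the remaining case, the $W_a$ which are not heavy sum to more than $1/2$. Those below $1/(4q)$ contribute at most $1/4$, and each of the others contributes less than $2/\sqrt q$. So
$$\#\{a:W_a\ge1/(4q)\}\ge\sqrt q/8.\tag{8}$$

*The sample.* For a given block and index $a$, the number of probes in $S$ is binomial with mean $n/(2Dq)\le b/32$. It reaches $b/2$ with probability at most $(e/16)^{b/2}\le2^{-b}$. As $q2^{-b}\le1/2$, with probability at least $1/2$ every string $\omega_a$ of the block has at least $b/2$ unprobed bits.

Condition on such a sample and on the vector $w$ drawn from the learner's output. The unprobed bits are still uniform. Suppose (8) holds, and take $a$ with $W_a\ge1/(4q)$ and an unprobed position $i$. At the probe $(a,i)$,
$$w^Tx=1-8q\sum_{c:\,c_i\ne\omega_{a,i}}w_{a,c}.$$
The two possible values of the sum add up to $W_a$, so one of them is at least $1/(8q)$ and causes an error. The conditional expected error on probes is therefore at least
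$$\frac{\sqrt q}8\cdot\frac b2\cdot\frac12\cdot\frac1{qb}=\frac1{32\sqrt q}.$$

In every case, the conditional expected error on the block is at least $1/(256\sqrt q)$. Removing the conditioning and averaging over blocks gives expected error at least
$$\frac1{512\sqrt q}\ge2^{-12}\sqrt{\frac{Db}n}\ge2^{-13}\sqrt{\frac{D\log p}n}.$$
This is an average over the hidden strings, so some choice of them attains it. ∎

Multiplying the shift of $Q$ in this construction by $\sqrt{2\log n}$ gives $\mathrm{emp}(Q)\le1/n$ and relative entropy $2D\log n$. Take $D=1$, $p=n^3$, fixed $\delta$ and large $n$. A learner told the kernel is certified at $O(\log n/n)$ by Theorem 1. A Gibbs learner which must find the kernel suffers order $\sqrt{\log n/n}$, while the sparse vote achieves $O(\log^2n/n)$.

### 4.2 Tightness of the Voting Bound

Both logarithms in Theorem 3(b) and (c) are needed. The example follows the strategy of Grønlund et al. (2019) for boosting, which is to place errors on inputs missing from the sample.

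**Proposition 7** *Let $\gamma\in(0,1]$, and let $k\ge1$ and $s\ge\log n$ be integers with $ks\le n^{1/5}$. For large $n$, there are a dictionary of size $p\le n^216^s$ and a data distribution with the following property. With probability tending to 1, some $\theta$ and Gaussian $Q$ have $\mathrm D[Q\|P_\theta]=D=9k\gamma^2/2$ and $\mathrm{emp}_\gamma(Q)=0$, while the left sides of (b) and (c) are at least*
$$\frac{D\log n\log(6np)}{81\gamma^2n}.$$

**Proof** Let $x$ be uniform on $k$ blocks of $u=\lceil2n/(k\log n)\rceil$ points each, with all labels $+1$. For large $n$ we have $ku\le3n/\log n$, and each point is missing from $S$ with probability at least $n^{-1/2}/2$. These events are pairwise negatively correlated. The number missing from a block thus has mean $\nu\ge\sqrt n/(k\log n)\ge2s$ and variance at most $\nu$. By Chebyshev's inequality, with probability at least $1-4k/\nu\to1$ every block $j$ contains a set $E_j$ of $s$ missing points.

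There is a family $\mathcal H$ of at most $4u^2$ maps from a block to $\{1,\dots,4s\}$ such that any two distinct points collide under at most a fraction $1/(4s)$ of them (Carter and Wegman, 1979). For $h\in\mathcal H$ and $G\subseteq\{1,\dots,4s\}$, let $\phi_{j,h,G}$ equal $1-2\mathrm I_{\{h(x)\in G\}}$ on block $j$ and zero elsewhere. For large $n$, we have $p\le n^216^s$ and $\log(6np)\le6s$.

Give each $\phi_{j,h,h(E_j)}$ the prior variance $1/|\mathcal H|$, and give all other functions variance zero. Let $Q$ shift each retained weight by $3\gamma/|\mathcal H|$. Then $D$ is as stated and $\sigma\equiv1$. Moreover, $\mu=-3\gamma$ on each $E_j$ and $\mu\ge3\gamma/2$ elsewhere. By (9) below, the sparse vote also errs on each $E_j$. These sets have total mass $s/u\ge ks\log n/(3n)$, which gives the claim. ∎

### 4.3 Comparison with Other Bounds for Learned Kernels

The usual PAC-Bayesian treatment of hyperparameters is a union bound over a grid (Seeger, 2002; Reeb et al., 2018). Its cost is linear in $p$, as is that of the pseudo-dimension bound of Srebro and Ben-David (2006). Both are trivial for $p\ge n$.

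Cortes et al. (2010) obtain a gap of order $\sqrt{\log p/(\rho^2n)}$ for convex combinations of bounded kernels at margin $\rho$. Margins correspond to posteriors which merely shift the prior, with $D$ of order $\rho^{-2}$. The same special case underlies the results deriving sparsity from a margin or a norm (Graepel et al., 2001; Shalev-Shwartz et al., 2010). Our bounds keep the logarithmic dependence on $p$, need no normalisation of the kernels, and allow any posterior covariance.

The last point can make an exponential difference. Consider the inputs $(\pm1,\rho)$ with label $+1$, the prior $N(0,I)$ and the posterior $N((0,2),\operatorname{diag}(\rho^2,1))$, where $\rho$ is small. Here $\mu/\sigma=\sqrt2$ and $D\le2+\log(1/\rho)$. After a rotation of the coordinates by $45^\circ$, the normalised margin is $O(\rho)$ for every $\theta$. A margin bound then pays $\rho^{-2}$ where ours pays $\log(1/\rho)$. Theorem 6 shows that in this generality, the fast rate requires a rule outside the linear model.

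## 5. Discussion

The relative entropy between a posterior and a zero-mean Gaussian prior bounds a number of terms: two dictionary elements per nat, or two active points per bit at a tolerance of one standard deviation. These statements hold whichever kernel was used, which is why the PAC-Bayesian bound keeps a meaning after the kernel is fitted. They are also consistent with the finding of Dhahri et al. (2024) that marginal likelihood training makes models easier to prune.

Fitting the kernel separates the three classifiers. The Gibbs rule, for which Theorem 1 was designed, loses a square root, and so does the posterior mean. The voting rule does not. Gaps between selecting and averaging are known in aggregation (Juditsky et al., 2008), and failures of proper learning are known for partial concept classes (Alon et al., 2021). Theorem 6 exhibits such a gap for noise-free GP classification and gives the exact rate for selection.

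### 5.1 Future Work

The constants in Theorems 2 and 5 are sharp, but those in Theorem 3 are not. We do not claim that it is numerically useful at moderate sample sizes, and we have run no experiments. Our results concern hyperparameters which enter the kernel linearly, so length scales are covered only as indices of base kernels. It would also be interesting to know whether the voting classifier of some ordinary hierarchical prior attains the rate in (6).

## Appendix A. Proofs

### A.1 Proof of Theorem 3

Comparing a classifier with a random committee is the method of Schapire et al. (1998). Koltchinskii and Panchenko (2005) refine it using variances, and Freund et al. (2004) bound the confident errors of averaged classifiers.

We use Vapnik's relative deviation bound (see Anthony and Shawe-Taylor, 1993). For a class of events with growth function $\Pi$, put $\varepsilon=n^{-1}\log(4\Pi(2n)/\delta')$. With probability at least $1-\delta'$, the probability $r$ and empirical frequency $\hat r$ of every event in the class satisfy $r\le\hat r+2\sqrt{r\varepsilon}$. Solving for $r$ gives $r\le U(\hat r,\varepsilon)$.

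A *committee* is a tuple of $N\in\{1,M\}$ weight vectors. It *fails* on $(x,t)$ if at least half of its members err there. By Sauer's lemma, vectors with $j$ non-zero entries produce at most $p^j(2n+1)^j$ error patterns on $2n$ points. Committees with support sizes $j_1,\dots,j_N$ summing to $J$ therefore have $\Pi(2n)\le(p(2n+1))^J$.

Assign this class the confidence $\delta'=\frac\delta2\,2^{-J-N}$. These values sum to at most $\delta$. As $2^N\le2n$, with probability at least $1-\delta$ every committee satisfies $r\le U(\hat r,\varepsilon(J))$. This event does not involve $\theta$, $Q$, $\gamma$ or $\lambda$, and we assume it from now on.

Draw the members independently from $\tilde Q_\lambda$. Since $U$ is concave and increasing, Theorem 2 gives
$$\mathrm E[r]\le U\big(\mathrm E[\hat r],\ \varepsilon(2\lambda ND)\big).$$
The value $\tilde y(x)$ of a member has mean $\mu(x)$ and variance at most $\sigma^2(x)/\lambda$. By Cantelli's inequality,
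$$\Pr\{\operatorname{sgn}\tilde y(x)\ne\operatorname{sgn}\mu(x)\}\le\frac1{1+\lambda\gamma^2}\qquad\text{whenever }|\mu(x)|\ge\gamma\sigma(x).\tag{9}$$
If $\sigma(x)=0$, this holds because $\tilde y(x)=\mu(x)$ almost surely. Taking $N=1$ proves (a).

Now take $N=M$ and $\lambda=15/\gamma^2$, so that the bound in (9) is $1/16$. At a point covered by (9), the probability that at least half of the members disagree with $\mu$ is at most $2^M16^{-M/2}\le1/n$. Hence $\mathrm E[\hat r]\le\mathrm{emp}_\gamma(Q)+1/n$, and so $\mathrm E[r]\le V$.

Where the voting classifier errs, each member errs with probability at least $1/2$, so the committee fails with probability at least $1/2$. This proves (b). Where $t\mu\le-\gamma\sigma$, the committee fails with probability at least $1-1/n$. This proves (c). ∎

### A.2 Proof of Corollary 4

Both parts use the following observation. Suppose that on a finite set of inputs, the prior is the linear image of a Gaussian prior over weights. A posterior for the function values can then be lifted to the weights, by multiplying the weight prior by the posterior's density with respect to the prior. The lift has the same relative entropy and the same law of function values.

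*(i)* Draw a pool of $n^2$ i.i.d. examples, and draw $S$ from the pool uniformly with replacement. On the pool, each $K_a$ is a sum of $n^2$ rank-one kernels, which gives a dictionary of size $pn^2$. For the RVM, use instead the $n^2$ basis functions centred on the pool. Conditionally on the pool, Theorem 3 applies with confidence parameter $\delta/4$ and with the uniform distribution on the pool as data distribution.

The $n$ sampled indices are distinct with probability at least $1/2$. Given this, the theorem fails with probability at most $\delta/2$, and $S$ and the remaining $n^2-n$ examples are independent i.i.d. samples.

Suppose $S$ violates one of the claimed bounds, and fix a violating choice of $\theta,Q,D,\gamma,\lambda$. The left side of that bound is the expectation of a $[0,1]$-valued function determined by $S$. By Chebyshev's inequality, with probability at least $1/2$ its average over the remaining examples is within $1/n$ of this expectation. Its average over the whole pool is then at most $2/n$ below the expectation, so Theorem 3 fails on the pool. Violating samples therefore have probability at most $\delta$.

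*(ii)* On the training inputs, the paths of the $a$-th process form a matrix distributed as $Y_a=K_a^{1/2}G_a$, where $G_a$ is an $n\times R$ standard Gaussian matrix. The singular values of $G_a$ lie within $\sqrt R\pm(\sqrt n+z)$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

Take $z^2=2\log(2p/\delta)$, so that $\sqrt n+z\le\sqrt R/3$. With probability at least $1-\delta$,
$$\tfrac49RK_a\preceq Y_aY_a^T\preceq\tfrac{16}9RK_a\quad\text{for all }a.$$
Give each path of the $a$-th process the variance $9\theta_a/(16R)$. The resulting kernel matrix $K'$ satisfies $K_\theta/4\preceq K'\preceq K_\theta$.

Restrict to the common range of these matrices, and choose coordinates in which $K_\theta=I$. Let $m$ and $\Sigma$ be the mean and covariance of the training values under $Q$. Let $A$ be the positive part of $\Sigma^{-1}-I$, and define
$$Q'=N\big(m,\ (K'^{-1}+A)^{-1}\big).$$
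Its covariance is at most $(I+A)^{-1}\preceq\Sigma$, so $\mathrm{emp}_\gamma(Q')\le\mathrm{emp}_\gamma(Q)$.

The function $g(z)=\log(1+z)-z/(1+z)$ is increasing on $[0,\infty)$. Hence
$$2\,\mathrm D[Q'\,\|\,N(0,K')]=m^TK'^{-1}m+\operatorname{tr}g(A^{1/2}K'A^{1/2})\le4\|m\|^2+\operatorname{tr}g(A).$$
Here $\operatorname{tr}g(A)$ is the sum of $\kappa-1-\log\kappa$ over the eigenvalues $\kappa<1$ of $\Sigma$. By (2), the right side is at most $8D$. Lifting $Q'$ to the weights completes the proof. ∎

## Appendix B. Notation

Logarithms are natural unless a base is shown. We write $|\Sigma|$ for a determinant, $|I|$ for the size of a set, $\mathbf 1$ for the all-ones vector and $\mathrm I_{\{\cdot\}}$ for an indicator, and we set $\operatorname{sgn}0=0$. The relation $A\preceq A'$ means that $A'-A$ is positive semidefinite. Processes are assumed jointly measurable, and the usual measurability conventions for uniform deviation bounds apply.
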